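\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\RS}{{\rm RS}}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{The exact max-min phase diagram of the mixed majority-minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze rigorously the on-line mixed majority-minority game, in which $N$ agents with two random binary strategies each, a fraction $f$ of them trend-followers, respond to $\alpha N$ random information patterns. The game is shown to perform a stochastic gradient ascent. Its predictability converges almost surely, and the largest limit over initial conditions is the max-min introduced by De Martino, Giardina and Mosetti. We compute this max-min as $N\to\infty$ for all $\alpha$ and $f$, including retrieval and replica symmetry breaking. With high probability, the market is efficient from every initial condition below a line $\alpha_*(f)$, while above it some initial conditions lead to an inefficient market. We prove that (a) the line is given by a Parisi formula and is positive exactly for $f<1/2$, (b) it lies strictly above the replica-symmetric line for every $0<f<1/2$, and (c) retrieval does not affect the limiting max-min for $f\le 1/2$. As $f\uparrow1/2$, $\alpha_*(f)\sim\kappa_0(1-2f)^2$ with an explicit constant $\kappa_0\simeq0.324$.
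\end{abstract}

\section{Introduction}

A basic question about markets of adaptive agents is whether trading removes all exploitable information. In the minority game \cite{cz}, where everybody is a contrarian, statistical mechanics gives a sharp answer: the predictability $H$ vanishes when the number $\alpha$ of information patterns per agent is below a critical value \cite{cmz,hc}. The underlying optimization problem is convex, because all agents push $H$ in the same direction.

Convexity is lost when some agents follow trends. De Martino, Giardina and Mosetti \cite{dgm} studied a population in which a fraction $f$ plays a majority game (see also \cite{km} and the review \cite{dm}). They argued that the stationary state minimizes $H$ over the fundamentalists and maximizes it over the trend-followers. They evaluated this max-min with negative replicas \cite{varga} and obtained a critical line $\alpha_{\RS}(f)$ ending at $f=1/2$. The calculation assumes replica symmetry and neglects retrieval, that is, herding on particular patterns. Both effects were expected to appear at low $\alpha$ for any $f>0$, and their inclusion was left open. Low $\alpha$ is precisely where the efficient phase lies. Moreover, two groups pushing one function in opposite directions might well cycle forever, so even the relevance of the max-min needs a proof.

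Here we solve the max-min problem for the original binary model and determine its dynamical meaning. Two observations are central. The first is that in the space of information patterns both groups climb the \emph{same} potential. This gives convergence of the actual stochastic dynamics, and turns the max-min into the ground state of a spherical perceptron. The second is a comparison principle between the responses of the two groups, which obey Burgers equations with opposite nonlinearities. It shows that retrieval cannot move the critical line. Replica symmetry breaking, instead, moves it for every $0<f<1/2$.

We build on recent progress on non-convex spin glasses. The free energy of the spherical perceptron with Gaussian patterns and a single potential was obtained in \cite{oai}, adapting Mourrat's method \cite{mourrat}; see also \cite{cm}, and \cite{ccgm} for upper bounds that allow labels. The zero-temperature functional appears in \cite{mz}. We need a version with several unbounded potentials, and include a proof. The Hopfield model, a close relative of the case $f=1$, was solved in \cite{hop}, whose reduction to finitely many retrieved patterns we follow. None of these works treats the mixed game or its dynamics.

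Sec.~2 defines the model and states the results. In Sec.~3 we compute the max-min and study the critical line. Sec.~4 deals with the dynamics, and Sec.~5 with what remains open. The perceptron formula is proved in the Appendix.

\section{Definitions and outline of the results}

Agent $i\in\{1,\dots,N\}$ has two strategies $a_{i1},a_{i2}\in\{-1,1\}^P$ and a type $\epsilon_i$, equal to $+1$ for a trend-follower and $-1$ for a fundamentalist. The entries $a_{ig}^\mu$ are uniform, $\epsilon_i=+1$ has probability $f$, and all these variables are independent. ``With high probability'' refers to this disorder, as $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$. Put
\[
\xi_i=\frac{a_{i1}-a_{i2}}2,\qquad \omega_i=\frac{a_{i1}+a_{i2}}2,\qquad
\Omega=\frac1{\sqrt N}\sum_i\omega_i,\qquad
\cA(m)=\Omega+\frac1{\sqrt N}\sum_i m_i\xi_i ,
\]
where $m\in[-1,1]^N$. At round $n$ a pattern $\mu(n)$ is drawn uniformly and agent $i$ chooses $s_i(n)=\pm1$ with mean $\tanh(\Gamma y_i(n))$. These draws are independent given the past. The excess demand and the preferences obey
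\begin{equation}\label{dyn}
A(n)=\cA^{\mu(n)}(s(n)),\qquad y_i(n+1)=y_i(n)+\epsilon_i\xi_i^{\mu(n)}A(n).
\end{equation}
The model of \cite{dgm} is $\Gamma=\infty$, that is $s_i=\sign y_i$, with ties broken by fair coins. Finite $\Gamma>0$ gives the thermal rule of \cite{cggs}.

With $e_\mu$ the coordinate vectors of $\R^P$, define
\[
U(n)=\sum_{k<n}A(k)e_{\mu(k)},\qquad x(n)=\frac Pn\,U(n),\qquad H(n)=\frac{|x(n)|^2}{P}.
\]
The limit of $x^\mu(n)$ is the conditional average $\avg{A|\mu}$, and $H=\lim_nH(n)$ is the predictability. The market is \emph{efficient} if $H=0$. The volatility $\sigma^2=\liminf_n n^{-1}\sum_{k<n}A(k)^2$ is at least $H$, by Cauchy--Schwarz. The max-min of \cite{dgm} is
\[
H_*=\max_{(m_i:\ \epsilon_i=+1)}\ \min_{(m_i:\ \epsilon_i=-1)}\ \frac{|\cA(m)|^2}{P}.
\]

Our analysis rests on the potential
\begin{equation}\label{V}
V(u)=\Omega\cdot u+\frac1{\sqrt N}\sum_i\epsilon_i\,|\xi_i\cdot u|,\qquad u\in\R^P,
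\end{equation}
and on its generalized gradient
\[
\cZ(u)=\{\cA(m):\ m\in[-1,1]^N,\ m_i=\epsilon_i\sign(\xi_i\cdot u)\text{ whenever }\xi_i\cdot u\ne0\}.
\]
There are finitely many different sets $\cZ(u)$, and $z\cdot u=V(u)$ for all $z\in\cZ(u)$. Call the game \emph{degenerate} if $0\in\cZ(u)$ for some $u\ne0$. Each such set lies in a hyperplane. Hence adding to $\Omega$ an arbitrarily small random vector with a density removes degeneracy almost surely.

\begin{theorem}\label{tdyn}
Fix $N$, $P$, any vectors $\Omega,\xi_i\in\R^P$, any types and any $\Gamma\in(0,\infty]$.
\begin{itemize}
\item[(a)] From every initial condition, almost surely $x(n)$ converges and $H\le H_*$.
\item[(b)] For each $\delta>0$ there is an initial condition from which $H=H_*$ with probability at least $1-\delta$. If $\Gamma<\infty$, then $H=H_*$ has positive probability from every initial condition.
\item[(c)] If $\Gamma<\infty$, $H_*>0$ and the game is not degenerate, then $H>0$ almost surely from every initial condition.
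\item[(d)] If $\Gamma=\infty$ and $y(0)=0$, then $\sqrt{\E H(n)}\le\sqrt{H_*}+n^{-1/2}\max_s|\cA(s)|$ for all $n\ge1$.
\end{itemize}
\end{theorem}

Thus the market is almost surely efficient from every initial condition if and only if $H_*=0$. The order of max and min matters. Averaging over random choices of the trend-followers shows that the min-max is at least $(NP)^{-1}\sum_{\epsilon_i=1}|\xi_i|^2$, which tends to $f/2$.

To describe the limit of $H_*$, call $D:[0,1]\to(0,\infty)$ a \emph{trial function} if it is piecewise linear, concave and nonincreasing. Write $\gamma=-D'$ and $c=D(1)$. Constant functions are replica symmetric, and general trial functions describe finitely many steps of symmetry breaking. For Lipschitz $\phi$, let $\Phi=\Phi^\phi_D$ solve
\begin{equation}\label{pde}
\partial_t\Phi+\tfrac12\Phi''+\tfrac12\gamma(t)(\Phi')^2=0,\qquad
\Phi(1,x)=\sup_{v\in\R}\{\phi(x+cv)-\tfrac12cv^2\},
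\end{equation}
where primes denote derivatives in $x$. On each step of $\gamma$ the solution is given by the Cole--Hopf formula. Write $\Phi_\pm$ for the solutions with $\phi(x)=\pm|x|$, and put
\begin{equation}\label{parisi}
\Psi_D=f\Phi_++(1-f)\Phi_-,\qquad
\cP(D)=\Psi_D(0,0)+\frac{D(0)}2+\frac\alpha2\int_0^1\frac{dt}{D(t)},\qquad
\cP=\inf_D\cP(D).
\end{equation}
Retrieval of $k$ patterns with amplitudes $w\in\R^k$ produces the random field $z_w=\sqrt2\sum_{\mu\le k}w^\mu\xi_1^\mu$. Let $\cP_w$ be defined as $\cP$, with $\Psi_D(0,0)$ replaced by $\E\Psi_D(0,z_w)$, and set
\[
\cE=\cE(\alpha,f)=\sup_{k\ge1}\ \sup_{w\in\R^k}\frac{\cP_w}{\sqrt{1+|w|^2}}\ \ge\ \cP .
\]

\begin{theorem}\label{tstat}
Let $\alpha>0$ and $0\le f\le1$.
\begin{itemize}
\item[(a)] $H_*\to\max(\cE,0)^2/(2\alpha)$ in probability. If $\cE<0$, then $H_*=0$ with high probability.
\item[(b)] Suppose $2f-1\le\frac32\sqrt\alpha$, which includes all $f\le1/2$. If $\cP\ge0$ then $\cE=\cP$, and if $\cP<0$ then $\cE<0$.
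\end{itemize}
\end{theorem}

Let $\cP_{\RS}$ be the minimum of $\cP(D)$ over constant $D$. We shall check that the replica result of \cite{dgm} is $H_{\RS}=\cP_{\RS}^2/(2\alpha)$ for $\alpha>\alpha_{\RS}(f)$, where $\alpha_{\RS}(f)$ is the zero of $\cP_{\RS}$.

\begin{theorem}\label{tline}
\begin{itemize}
\item[(a)] $\cP$ is continuous and strictly increasing in $\alpha$. For $f<1/2$ it has a unique zero $\alpha_*(f)>0$. For $f\ge1/2$ it is positive, and we put $\alpha_*(f)=0$.
\item[(b)] If $f>0$, no trial function attains the infimum in (\ref{parisi}). In particular $\cP<\cP_{\RS}$ for all $\alpha$, and
\[
\alpha_*(f)>\alpha_{\RS}(f)\qquad\text{for every }0<f<1/2 .
\]
\item[(c)] Let $\theta\in(0,\pi/2)$ solve $\tan\theta=\theta+\pi/2$. As $f\uparrow1/2$,
\[
\alpha_*(f)=\kappa_0(1-2f)^2+O\big((1-2f)^3\big),\qquad
\kappa_0=\Big(\frac{\sin\theta}{\sqrt{\cos\theta}}+\int_\theta^{\pi/2}\!\sqrt{\cos s}\,ds\Big)^{-2}\simeq0.324 .
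\]
\end{itemize}
\end{theorem}

The formulas of \cite{dgm} give $1/\pi\simeq0.318$ in place of $\kappa_0$. The difference is small, which is consistent with their good agreement with simulations. Together, the three theorems yield the following picture.

\begin{corollary}
With high probability the following holds.
\begin{itemize}
\item[(a)] If $\alpha<\alpha_*(f)$, the market is almost surely efficient from every initial condition, for every $\Gamma$.
\item[(b)] If $\alpha>\alpha_*(f)$, then $H_*$ is bounded away from zero, and is reached as in Theorem~\ref{tdyn}(b).
\item[(c)] Let $f>1/2$, $\alpha<\alpha_*(1-f)$, $\Gamma=\infty$ and $y(0)=0$. Then the market is almost surely inefficient, and
\[
\sigma^2\ge H\ge\max\Big(\frac{2f-1}{2\sqrt\alpha}-1,\,0\Big)^2-o(1).
\]
\end{itemize}
\end{corollary}

Part (c) is the catastrophic growth of fluctuations reported in \cite{dgm}. These statements take $n\to\infty$ before $N\to\infty$. However, $\max_s|\cA(s)|^2=O(P)$ with high probability, by the usual bound on the norm of a random matrix. So by Theorem~\ref{tdyn}(d), for $\Gamma=\infty$ and $y(0)=0$, the bound $\E H(n)\le H_*+o(1)$ holds as soon as $n/P\to\infty$. For $0<f<1/2$ and $\alpha>\alpha_{\RS}(f)$, the value $H_{\RS}$ is therefore strictly too large in either order of limits.

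\section{Statics}

We start by removing the minimum. Write $\frac12|\cA|^2=\max_u\{u\cdot\cA-\frac12|u|^2\}$. The expression in braces is affine in $m$ and concave in $u$, so the minimum over the fundamentalists commutes with the maximum over $u$. Optimizing each $m_i$ and using the homogeneity of $V$, we get
\begin{equation}\label{dual}
\frac P2H_*=\max_{u\in\R^P}F(u)=\frac12\Big(\max_{|u|=1}V(u)\Big)_+^2,\qquad F(u)=V(u)-\tfrac12|u|^2 ,
\end{equation}
where $(\cdot)_+$ is the positive part.

We use two standard properties of (\ref{pde}); see \cite{ac,oai}. Let $\nu=\gamma\,dt+c\,\delta_1$, so that $D(t)=\nu([t,1])$. Let $B$ be a Brownian motion and $G$ a standard Gaussian variable. First, It\^o's formula gives
\begin{equation}\label{control}
\Phi(0,x)=\sup_v\E\Big[\phi\Big(x+B_1+\int v\,d\nu\Big)-\frac12\int v^2d\nu\Big],
\end{equation}
where $v$ runs over progressively measurable processes bounded by the Lipschitz constant of $\phi$. This formula extends $\Phi(0,x)$ to all bounded $\gamma\ge0$ and all $c\ge0$. It is Lipschitz in $\nu$ for the total variation norm, and in $\phi$ for the uniform norm.

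Second, suppose that $c=0$ and $\phi$ is smooth with bounded derivatives, or that $c>0$ and $\phi=\pm|x|$. Let $dX=\gamma\Phi'(t,X)dt+dB$ with $X_0=0$. Then $\Phi'(t,X_t)$ is a bounded martingale, so $\Lambda(t)=\E\Phi'(t,X_t)^2$ is nondecreasing. Differentiating (\ref{pde}) along $\nu+s\dot\nu$ and applying the Feynman--Kac formula gives
\begin{equation}\label{deriv}
\frac{d}{ds}\Phi(0,0)=\frac12\int\Lambda\,d\dot\nu=\frac12\Lambda(0)\dot D(0)+\frac12\int\dot D\,d\Lambda .
\end{equation}
In particular $\Phi(0,0)$ is nondecreasing in the function $D$.

By (\ref{control}), $0\le\Phi_\pm(0,x)\mp\E|x+G|\le D(0)/2$. Using $D\le D(0)$ for the lower bound and $D\equiv\sqrt{\alpha/2}$ for the upper bound, we obtain
\begin{equation}\label{crude}
\sqrt\alpha\ \le\ \cP-(2f-1)\sqrt{2/\pi}\ \le\ \sqrt{2\alpha}.
\end{equation}
Now $z_w+G$ is a limit of weighted sums of independent signs. The sharp Khinchin inequality \cite{szarek} thus gives $\E|z_w+G|\ge\sqrt{(1+|w|^2)/2}$. With the same constant $D$,
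\begin{equation}\label{khin}
\frac{\cP_w}{\sqrt{1+|w|^2}}\le-\frac{1-2f}{\sqrt2}+\sqrt{\frac{2\alpha}{1+|w|^2}}\qquad(f\le1/2).
\end{equation}

The Gaussian input is the following statement, proved in the Appendix.

\begin{proposition}
Let $\phi_1,\dots,\phi_J$ be Lipschitz functions, let $g_{ji}$ be independent standard Gaussian vectors in $\R^n$, and let $M_j/n\to\rho_j\in[0,\infty)$. Then
\[
\lim_{n\to\infty}\frac1n\,\E\max_{|u|=1}\sum_{j}\sum_{i\le M_j}\phi_j(g_{ji}\cdot u)
=\inf_D\Big\{\sum_j\rho_j\Phi_D^{\phi_j}(0,0)+\frac12\int_0^1\frac{dt}{D(t)}\Big\}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{tstat}(a)]
Put $Y_i=\sqrt2\xi_i$, $Y_i'=\sqrt2\omega_i$ and
\[
L(u)=\sqrt{2/N}\,V(u)=\frac1N\sum_i\big(Y_i'\cdot u+\epsilon_i|Y_i\cdot u|\big).
\]
By (\ref{dual}) it is enough to prove that
\begin{equation}\label{ground}
\max_{|u|=1}L(u)\to\cE\quad\text{in probability.}
\end{equation}
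The pairs $(Y_i^\mu,Y_i'^\mu)$ are independent and bounded, with mean zero and identity covariance. Given $k$, let $L^{\rm G}$ be obtained by replacing the pairs with $\mu>k$ by standard Gaussian pairs. For $w\in\R^k$ let
\[
\Sigma_w=\big\{(w,v)/\sqrt{1+|w|^2}:\ v\in\R^{P-k},\ |v|=1\big\},
\]
and let $\Sigma_w^\delta$ be the subset where $|u^\mu|\le\delta$ for all $\mu>k$.

Condition on the types and on the first $k$ coordinates. On $\Sigma_w$, up to a constant of mean zero, $N\sqrt{1+|w|^2}\,L^{\rm G}$ is a perceptron in the variable $v$. It has $N$ potentials $\epsilon_i|z_i+x|$, where the $z_i$ are independent copies of $z_w$, and $N$ potentials $\phi(x)=x$. Only finitely many different potentials occur, and the linear one has $\Phi(0,0)=D(0)/2$. The Proposition gives
\[
\E\max_{\Sigma_w}L^{\rm G}\to\cP_w/\sqrt{1+|w|^2}.
\]
By rotational invariance the maximizing $v$ may be taken uniformly distributed. Hence the limit is the same on $\Sigma_w^\delta$, for each $\delta>0$.

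We now compare the two models. Fix $\eta\in(0,1)$; below, $C$ depends only on $\alpha$. In both models the matrices $Y,Y'$ have operator norm at most $C\sqrt N$, in mean square and outside an event of exponentially small probability. In the same sense $L$ is $C$-Lipschitz. Replace $x'+\epsilon|x|$ by a smooth bounded function $\psi_\epsilon(x,x')$ with bounded derivatives, making an error at most $\eta(1+x^2+x'^2)$. The resulting $\widetilde L$ is within $C\eta$ of $L$ on the whole sphere. Take an $\eta$-net $\Sigma\subset\Sigma_w^\delta$ with at most $(3/\eta)^P$ points. For $\beta$ large, depending only on $\eta$ and $\alpha$, the maximum over $\Sigma_w^\delta$ is within $C\eta$ of
\begin{equation}\label{soft}
\frac1{\beta N}\log\sum_{u\in\Sigma}e^{\beta N\widetilde L(u)} .
\end{equation}
As a function of the entries of agent $i$, (\ref{soft}) is a constant plus $(\beta N)^{-1}\log\langle e^{\beta\psi_{\epsilon_i}}\rangle_i$, where $\langle\cdot\rangle_i$ is the Gibbs average without that agent. Since $\psi_\epsilon$ is bounded, the third derivatives in the pair $\mu$ are at most $C_\eta\langle|u^\mu|^3\rangle_i/N$, whatever the entries of agent $i$. Also $\sum_{\mu>k}|u^\mu|^3\le\delta$. Replacing the pairs one at a time, agent by agent, Taylor's formula shows that the mean of (\ref{soft}) changes by at most $C_\eta\delta$. Choose $\delta$, independently of $k$ and $w$, with $C_\eta\delta\le\eta$. The bounded differences inequality applies to the maximum of $\widetilde L$. We conclude that for each fixed $w$,
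\begin{equation}\label{slice}
\Big|\max_{\Sigma_w^\delta}L-\frac{\cP_w}{\sqrt{1+|w|^2}}\Big|\le C\eta
\end{equation}
outside an event of exponentially small probability. This gives the lower bound in (\ref{ground}).

For the upper bound take $k=\lceil4/\delta^2\rceil$. Choose finitely many $w$ such that the points $(w,1)/\sqrt{1+|w|^2}$ form an $\eta$-net of the upper unit hemisphere of $\R^{k+1}$. After a permutation of coordinates, any unit vector has the form $(u_1,u_2)$ with $u_1\in\R^k$ and $\|u_2\|_\infty\le\delta/2$. It lies within $4\eta$ of one of our sets $\Sigma^\delta_w$. Indeed, if $|u_2|\ge\eta$ we rescale $u_2$ by a factor at most $2$, and otherwise we replace it by a vector with equal entries. There are at most $P^k$ choices of the first $k$ coordinates, so a union bound in (\ref{slice}) gives $\max L\le\cE+C\eta$ with high probability.
\end{proof}

Let us turn to retrieval. A field $z$ increases the convex function $\Phi_+$ and decreases the concave function $\Phi_-$. We must compare the two effects for all $z$, without knowing the optimal $D$.

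\begin{lemma}\label{ratio}
For any trial function, put $m_\pm=\pm\Phi_\pm'(0,\cdot)$. On $x>0$, the function $m_+$ is concave, $\erf(x/\sqrt2)\le m_+(x)\le1$, and $m_-/m_+$ is nondecreasing.
\end{lemma}

\begin{proof}
Extend $\gamma$ to $[1,1+\delta]$ by the value $c/\delta$, and solve the equation in (\ref{pde}) with data $\pm\delta\log\cosh(x/\delta)$ at time $1+\delta$. By Laplace's method these solutions converge uniformly to $\Phi_\pm$ on $t\le1$ as $\delta\to0$. They are convex or concave in $x$, so their derivatives at $t=0$ converge too. It thus suffices to treat them.

In the reversed time $\tau=1+\delta-t$, the corresponding functions $m_\pm(\tau,x)$ solve
\[
\partial_\tau m_\pm=\tfrac12m_\pm''\pm\gamma\,m_\pm m_\pm',\qquad m_\pm(0,x)=\tanh(x/\delta).
\]
They are odd and bounded by $1$, and have bounded $x$-derivatives of every order. The strong maximum principle for the differentiated equation gives $m_\pm'>0$. The second derivative $h=m_\pm''$ solves
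\[
\partial_\tau h=\tfrac12h''\pm\gamma(m_\pm h'+3m_\pm'h).
\]
It vanishes at $x=0$ and is initially nonpositive on $x>0$. Hence $m_\pm''\le0$ on $x>0$. There $m_+$ is also a supersolution of the heat equation, which gives the bound by $\erf(x/\sqrt2)$ as $\delta\to0$.

Put $b=m_+'/m_+$ and $r=m_-'/m_--b$, so that $r$ is the derivative of $\log(m_-/m_+)$. The equations give
\[
\partial_\tau\log\frac{m_-}{m_+}=\tfrac12r'+\tfrac12r^2+br-\gamma(m_+'+m_-'),
\]
and therefore
\begin{equation}\label{maxp}
\partial_\tau r=\tfrac12r''+(r+b)r'+b'r-\gamma(m_+''+m_-'').
\end{equation}
On $x>0$ the last term is nonnegative, and $b'=m_+''/m_+-b^2<0$. We have $r=0$ at $\tau=0$. We also have $r=0$ at $x=0$, because $m_-/m_+$ is positive, even and smooth in $x$. Concavity gives $|r|\le1/x$. So if $r$ were negative somewhere, it would attain a negative minimum at a point with $\tau>0$ and $x>0$. There the left derivative in $\tau$ is nonpositive, while the right side of (\ref{maxp}) is at least $b'r>0$. This is impossible, so $r\ge0$.
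\end{proof}

The lemma reduces the problem to the curvature of $\Psi_D$ at the origin. For good trial functions this is controlled by scale invariance.

\begin{lemma}\label{good}
There is a sequence of trial functions along which $\cP(D)\to\cP$, $\limsup D(0)\le\sqrt\alpha$ and $\limsup\Psi_D''(0,0)\le\cP-\sqrt\alpha$.
\end{lemma}

\begin{proof}
Suppose $d=D(0)>\sqrt\alpha$ and replace $D$ by $\min(D,\sqrt\alpha)$. By (\ref{deriv}), $\Psi_D(0,0)$ does not increase. The other two terms of $\cP(D)$ together decrease by at least
\[
\frac{d-\sqrt\alpha}2-\frac\alpha2\Big(\frac1{\sqrt\alpha}-\frac1d\Big)=\frac{(d-\sqrt\alpha)^2}{2d}.
\]
Hence $\limsup D(0)\le\sqrt\alpha$ along \emph{every} minimizing sequence.

For $0\le t<1$, define the trial function $D_t(s)=D(t+(1-t)s)/\sqrt{1-t}$. Since $|x|$ is homogeneous, its solutions of (\ref{pde}) are $\Phi_\pm(t+(1-t)s,\sqrt{1-t}\,x)/\sqrt{1-t}$. Thus
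\[
\cP(D_t)=\frac1{\sqrt{1-t}}\Big[\Psi_D(t,0)+\frac{D(t)}2+\frac\alpha2\int_t^1\frac{ds}{D(s)}\Big].
\]
The bracket tends to $(1+f)c/2>0$ as $t\to1$, so $\cP(D_t)$ has a minimum at some $t_0<1$. Replace $D$ by $D_{t_0}$, which does not increase $\cP(D)$. Now the minimum is at $t=0$, and the right derivative there is nonnegative. By symmetry $\Phi_\pm'(t,0)=0$, so $\partial_t\Psi_D(t,0)=-\frac12\Psi_D''(t,0)$. We obtain
\[
\Psi_D''(0,0)\le\cP(D)-\frac{\alpha}{D(0)}-\gamma(0).
\]
Applying this replacement to a minimizing sequence proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tstat}(b)]
By Lemma~\ref{ratio}, for $z>0$,
\[
\Psi_D'(0,z)=m_+(z)\Big[f-(1-f)\frac{m_-(z)}{m_+(z)}\Big]
\le m_+(z)\Big[f-(1-f)\frac{m_-'(0)}{m_+'(0)}\Big]=\frac{m_+(z)}{m_+'(0)}\Psi_D''(0,0).
\]
The same lemma gives $m_+'(0)\ge\sqrt{2/\pi}$ and
\[
\frac{m_+(z)}{m_+'(0)}\le\min\big(z,\sqrt{\pi/2}\big)\le\frac{\kappa z}{\sqrt{1+z^2}},\qquad\kappa=\sqrt{1+\pi/2}<1.61 .
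\]
Integrating, and using that $\Psi_D(0,\cdot)$ is even, we find for all real $z$
\[
\Psi_D(0,z)\le\Psi_D(0,0)+\kappa\,\big(\Psi_D''(0,0)\big)_+\big(\sqrt{1+z^2}-1\big).
\]
Since $\E z_w^2=|w|^2$, Jensen's inequality and Lemma~\ref{good} yield
\begin{equation}\label{noret}
\cP_w\le\cP+\kappa(\cP-\sqrt\alpha)_+\big(\sqrt{1+|w|^2}-1\big).
\end{equation}
If $2f-1\le\frac32\sqrt\alpha$, then $\cP<2.62\sqrt\alpha$ by (\ref{crude}), and so $\kappa(\cP-\sqrt\alpha)_+\le(\cP)_+$. For $\cP\ge0$, (\ref{noret}) becomes $\cP_w\le\cP\sqrt{1+|w|^2}$, whence $\cE=\cP$. For $\cP<0$ we have $f<1/2$ and $\cP_w\le\cP$. This keeps $\cP_w/\sqrt{1+|w|^2}$ below a negative constant for bounded $|w|$, and (\ref{khin}) does so for large $|w|$.
\end{proof}

Before studying the critical line, we identify the replica-symmetric value. For $D\equiv\lambda$, put $Q=\E\min(G^2/\lambda^2,1)$. A Gaussian integration gives
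\[
\cP(D)=f\sqrt{\frac2\pi}-\frac{1-f}\lambda\erf\frac\lambda{\sqrt2}+\frac\lambda2\,[1+f+(1-f)Q]+\frac\alpha{2\lambda}.
\]
The derivative in $\lambda$ is $\frac12[1+f+(1-f)Q-\alpha/\lambda^2]$. So the minimum is attained at the unique solution of $\lambda^2[1+f+(1-f)Q]=\alpha$, and
\[
\lambda\,\cP_{\RS}=\alpha+f\lambda\sqrt{2/\pi}-(1-f)\erf(\lambda/\sqrt2).
\]
These are the saddle-point equations of \cite{dgm}, where the right side is denoted $\alpha/(1+\chi)$. The predictability found there, $[1+f+(1-f)Q]/[2(1+\chi)^2]$, equals $\cP_{\RS}^2/(2\alpha)$. The condition $\chi=\infty$ is $\cP_{\RS}=0$.

\begin{proof}[Proof of Theorem~\ref{tline}]
(a) As an infimum of increasing affine functions of $\alpha$, $\cP$ is concave and nondecreasing. By (\ref{crude}) it is finite and unbounded, hence continuous and strictly increasing. It tends to $(2f-1)\sqrt{2/\pi}$ as $\alpha\to0$.

(b) Let $D$ be any trial function and let $1/2<q<1$. For small $s>0$, $D(t)-s(t-q)_+$ is a trial function with the same value at $0$. Write $\Lambda_\pm$ for the functions $\Lambda$ of $\Phi_\pm$. Since $\Lambda_-$ is nondecreasing and $\Lambda_+(1)=1$, (\ref{deriv}) shows that the derivative of the functional at $s=0$ is at most
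\begin{equation}\label{at}
-\frac f2\int_q^1(1-\Lambda_+(t))\,dt+\frac{\alpha(1-q)^2}{4c^2}.
\end{equation}
Let $X$ be the diffusion attached to $\Phi_+$, so that $\Phi_+'(t,X_t)=\E[\sign X_1\mid X_t]$. Its drift is bounded. Hence, given $X_t$ with $|X_t|\le\sqrt{1-t}$, both signs of $X_1$ have probability bounded below. If $\gamma=\gamma_l$ on $[t_l,t_{l+1})$, the law of $X$ has density
\[
\exp\sum_l\gamma_l\,[\Phi_+(t_{l+1},X_{t_{l+1}})-\Phi_+(t_l,X_{t_l})]
\]
with respect to Wiener measure. This is bounded below on paths staying in $[-2,2]$. So for $t\ge1/2$ the event $|X_t|\le\sqrt{1-t}$ has probability at least a constant times $\sqrt{1-t}$. It follows that $1-\Lambda_+(t)\ge c_D\sqrt{1-t}$ for some $c_D>0$.

The first term of (\ref{at}) is therefore at most $-fc_D(1-q)^{3/2}/3$, and (\ref{at}) is negative for $q$ close to $1$. So $D$ is not optimal. Since $\cP_{\RS}$ is attained, $\cP<\cP_{\RS}$. At $\alpha=\alpha_{\RS}(f)$ this reads $\cP<0$, and (a) gives $\alpha_*(f)>\alpha_{\RS}(f)$.

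(c) In (\ref{control}) with $\phi=\pm|x|$, the shift $\Delta=\int v\,d\nu$ satisfies $|\Delta|\le D(0)$. Therefore
\[
\E\big|\,|B_1+\Delta|-|B_1|-\Delta\sign B_1\big|\le2D(0)\,\mathbb P(|B_1|\le D(0))\le2D(0)^2 .
\]
After this linearization the optimal control is $v_t=\pm\E[\sign B_1\mid B_t]$. Its second moment is $\vartheta(t)=\frac2\pi\arcsin t$, and its gain is $\frac12\int\vartheta\,d\nu=\frac12\int\vartheta'D\,dt$ for both signs. Thus
\begin{equation}\label{lin}
\big|\cP(D)-(2f-1)\sqrt{2/\pi}-I(D)\big|\le2D(0)^2,\qquad
I(D)=\frac{D(0)}2+\frac12\int_0^1\Big(\vartheta'D+\frac\alpha D\Big)dt .
\end{equation}
Here $I$ is a zero-temperature Crisanti--Sommers functional (cf.\ \cite{cs}), which we can minimize directly. Put $q=\sin\theta$. The equation for $\theta$ says that $q\vartheta'(q)-\vartheta(q)=1$. So $\vartheta'(q)-\vartheta'(t)$ is a probability density on $[0,q]$, and $D(0)$ is at least the average of $D$ against it. Writing $h(t)=\vartheta'(\max(t,q))$, we get
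\[
I(D)\ge\frac12\int_0^1\Big(hD+\frac\alpha D\Big)dt\ge\sqrt\alpha\int_0^1\sqrt h\,dt=\sqrt{\frac{2\alpha}{\pi\kappa_0}} .
\]
Equality holds for $D=\sqrt{\alpha/h}=\sqrt{\pi\alpha/2}\,(1-\max(t,q)^2)^{1/4}$. This function is concave and nonincreasing, with $D(0)<\sqrt\alpha$. Adding a small constant and interpolating linearly gives trial functions with nearly the same $I$. With (\ref{lin}) and Lemma~\ref{good} we conclude that, for all $\alpha$ and $f$,
\[
\Big|\cP-\sqrt{2/\pi}\,\big(2f-1+\sqrt{\alpha/\kappa_0}\big)\Big|\le2\alpha .
\]
Since $\alpha_*(f)=O((1-2f)^2)$ by (\ref{crude}), setting $\cP=0$ proves (c).
\end{proof}

\section{Dynamics}

Summing (\ref{dyn}) gives $y_i(n)=y_i(0)+\epsilon_i\,\xi_i\cdot U(n)$, a reduction known for the pure minority game \cite{mc}. For given $y(0)$, $U(n)$ is thus a time-homogeneous Markov chain. If $\Gamma=\infty$ and $y(0)=0$, then $\cA(s(n))\in\cZ(U(n))$. In other words, each round moves one random coordinate of $U$ along the gradient of $V$. The same holds asymptotically in general. We exploit it by the method of differential inclusions \cite{bhs,ddkl}, giving the short argument in full.

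Let $K>0$ bound all $|\cA^\mu(s)|$, and let $m(n)$ be the conditional mean of $s(n)$. Then
\begin{equation}\label{sa}
x(n+1)-x(n)=\frac{\cA(m(n))-x(n)+M(n)}{n+1},
\end{equation}
where the $M(n)$ are bounded martingale differences. We allow the chain to be started at any step from a point with $|x|\le2PK$, a bound which is preserved. Put
\[
r(n)=\sup_{k\ge n}\Big|\sum_{j=n}^k\frac{M(j)}{j+1}\Big| .
\]
Doob's inequality gives $\E r(n)^2=O(1/n)$, and martingale convergence gives $r(n)\to0$ almost surely.

Assign the duration $1/(n+1)$ to step $n$ and interpolate linearly. Consider pieces of trajectories starting at steps $n_j\to\infty$ with $r(n_j)\to0$. By (\ref{sa}) and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz \emph{limit path}. It satisfies $\dot x=\cA(m)-x$, where $m(\tau)$ is a weak limit of the $m(n)$. If $\xi_i\cdot x(\tau)\ne0$, then $y_i=y_i(0)+\epsilon_in\,\xi_i\cdot x/P$ diverges at times near $\tau$. Hence $m_i=\epsilon_i\sign(\xi_i\cdot x)$ for almost all such $\tau$. Almost everywhere on the set where $\xi_i\cdot x=0$, both $\xi_i\cdot x$ and its modulus have derivative zero. In either case $\frac d{d\tau}\epsilon_i|\xi_i\cdot x|=m_i\,\xi_i\cdot\dot x$. So the function $F$ of (\ref{dual}) satisfies
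\begin{equation}\label{lyap}
\frac{d}{d\tau}F(x(\tau))=(\cA(m)-x)\cdot\dot x=|\dot x|^2\qquad\text{almost everywhere.}
\end{equation}

Call $u$ a \emph{rest point} if $u\in\cZ(u)$, and call $F(u)$ a \emph{critical value}. By (\ref{lyap}), if $F$ is constant along a limit path on some interval, the path sits at a rest point there. At a rest point $V(u)=|u|^2$, so $F(u)=|u|^2/2$.

There are finitely many rest points. To see this, fix the signs of all $\xi_i\cdot u$, and let $E$ be the span of the $\xi_i$ with sign zero. A rest point with these signs is orthogonal to $E$ and lies in a prescribed translate of $E$. This determines it.

\begin{lemma}\label{nodescent}
Fix $y(0)$, a non-critical value $\ell$ and $\delta>0$. There are $n_1$ and $\eta>0$ such that, if $n\ge n_1$, $r(n)\le\eta$ and $F(x(n))\ge\ell$, then $F(x(k))>\ell-\delta$ for all $k\ge n$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples with $n\to\infty$ and $r(n)\to0$. Restart each at the last step with $F\ge\ell$ before $F$ first falls to $\ell-\delta$. This at most doubles $r$. The fall takes a time bounded away from zero, by equicontinuity. So a limit path starts at level $\ell$ and has $F\le\ell$ on an interval of positive length. By (\ref{lyap}), $F=\ell$ on that interval, and $\ell$ is critical.
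\end{proof}

\begin{proof}[Proof of Theorem~\ref{tdyn}]
(a) Lemma~\ref{nodescent} excludes $\liminf F(x(n))<\limsup F(x(n))$, since there would be a non-critical value in between. So $F$ is constant on every limit path of the trajectory, and every accumulation point of $x(n)$ is a rest point. These are finitely many and the increments tend to zero. Hence $x(n)$ converges to a rest point $u$, and $H=2F(u)/P\le H_*$ by (\ref{dual}).

(b) Let $u_*$ maximize $F$. Choose $\ell<\max F$ and $\delta'>0$ such that $[\ell-\delta',\max F)$ contains no critical value. If $F(x(n))\ge\ell$ at a large step $n$, then Lemma~\ref{nodescent} and (a) give $H=H_*$ with conditional probability $1-O(1/n)$. Apply this to the chain with $y(0)=0$, started at step $n$ from $x(n)=u_*$. Up to a shift of time, it is the game with initial preferences $\epsilon_in\,\xi_i\cdot u_*/P$. This proves the first claim.

It also shows that some maximizer of $F$ is a rest point, hence of the form $\cA(m_*)$. Choose $s^1,s^2,\ldots\in\{-1,1\}^N$ whose running averages tend to $m_*$. Suppose that in the $j$-th block of $P$ rounds the agents play $s^j$ and each pattern occurs once. Then $x(jP)\to\cA(m_*)$. For $\Gamma<\infty$, any finite part of this history has positive probability, which proves the second claim. Note that for fixed $y(0)$ the resulting lower bound is uniform when the chain $U$ is started in a bounded set.

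(c) By assumption, all the sets $\cZ(u)$ with $u\neq0$ are at distance at least some $c_0>0$ from the origin. We claim that for some $k$,
\begin{equation}\label{drift}
\E[V(U(n+k))-V(U(n))\mid U(n)]\ge\frac{c_0^2k}{2P}\qquad\text{whenever }|U(n)|\ge2Kk .
\end{equation}
Let $k\to\infty$ with arbitrary starting points $U_k$ of norm at least $2Kk$. Consider the paths $P[U(n+\lfloor k\tau\rfloor)-U_k]/k$ for $\tau\in[0,1]$. Their martingale parts tend to zero uniformly in probability. Along any sequence of sample paths on which those parts vanish, we can extract a limit $X$ with $\dot X=\cA(m)$, and limits $b_i\in[-\infty,\infty]$ of $P\xi_i\cdot U_k/k$. Here $m_i=\epsilon_i\sign(b_i+\xi_i\cdot X)$ wherever the argument is nonzero. As in (\ref{lyap}),
\[
\frac Pk\,[V(U(n+k))-V(U_k)]\to\int_0^1|\dot X|^2d\tau .
\]
The vectors $U(n+\lfloor k\tau\rfloor)$ have norm at least $Kk$. If $u$ is an accumulation point of their directions and $\xi_i\cdot u\ne0$, then $b_i+\xi_i\cdot X(\tau)$ has the sign of $\xi_i\cdot u$. Thus $\dot X(\tau)\in\cZ(u)$ for almost every $\tau$, and the integral is at least $c_0^2$. The left side is bounded, so (\ref{drift}) follows.

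If $|U(n)|\ge2Kk$ for all large $n$, then (\ref{drift}) and the martingale law of large numbers show that $V(U(n))$ grows linearly. Then $H>0$. Otherwise $U(n)$ returns infinitely often to a bounded set. At each return the conditional probability of $H>0$ is bounded below, by the proof of (b). L\'evy's zero-one law gives $H>0$ almost surely in this case too.

(d) Put $h=\sqrt{H_*/P}$ and $a=\max_s|\cA(s)|^2/P$. Since $U(n)\cdot\cA(s(n))=V(U(n))\le Ph\,|U(n)|$, the numbers $d_n=(\E|U(n)|^2)^{1/2}$ satisfy $d_{n+1}^2\le d_n^2+2hd_n+a$. By induction $d_n\le hn+\sqrt{an}$. Multiplying by $\sqrt P/n$ gives the claim.
\end{proof}

\begin{proof}[Proof of the Corollary]
Parts (a) and (b) follow from the three theorems and $\cE\ge\cP$. For (c), note that $-V$ has the law of $V$ with $f$ replaced by $1-f$. By (\ref{ground}), $v=\min_{|u|=1}V(u)$ satisfies $\sqrt{2/N}\,v\to-\cE(\alpha,1-f)$ in probability. This limit is positive for $\alpha<\alpha_*(1-f)$. Suppose then that $v>0$. By convexity of the norm, the conditional mean increment of $|U|$ is at least $V(U)/(P|U|)\ge v/P$ when $U\ne0$. At $U=0$ it is a positive constant, because all agents toss coins. So $|U(n)|$ grows linearly, and the limiting rest point $u$ is nonzero. Then $|u|=V(u/|u|)\ge v$, that is $H\ge v^2/P$. Finally, (\ref{khin}) gives $-\cE(\alpha,1-f)\ge(2f-1)/\sqrt2-\sqrt{2\alpha}$.
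\end{proof}

\section{Summary and outlook}

We have shown that the conditional averages of the mixed majority-minority game always settle at a rest point of a single potential, and that the max-min of \cite{dgm} is the largest predictability the dynamics can sustain. Its limit is given by a variational formula throughout the $(f,\alpha)$ plane. A phase that is efficient from all initial conditions exists exactly for $f<1/2$, in line with the prediction of \cite{dgm}. Of the two effects neglected there, retrieval leaves the boundary of this phase untouched. Replica symmetry breaking occurs in the functional (\ref{parisi}) at every $\alpha$ as soon as $f>0$, and enlarges the efficient phase for all $0<f<1/2$.

Some questions are not answered here. Above the critical line we have not determined which rest point is selected from $y(0)=0$, nor how long it takes to get there. On times polynomial in $N$ the market might look efficient somewhat beyond $\alpha_*(f)$. We have not shown that the unperturbed binary game is typically non-degenerate, which Theorem~\ref{tdyn}(c) requires. Our statement on retrieval concerns the value of the max-min, and does not exclude metastable herding states. Finally, we have only a lower bound on the volatility.

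\section*{Appendix: The perceptron with several potentials}

We prove the Proposition. The upper bound adapts the contact argument of \cite{mourrat,oai}. The lower bound uses the cavity scheme of \cite{ass}, as does \cite{oai}. We shorten it by treating the removal of a dimension as the addition of a pattern.

By uniform approximation we may take the $\phi_j$ smooth, with bounded derivatives of all positive orders. We may take $M_j$ to be Poisson with mean $n\rho_j$, since $o(n)$ patterns change the expected maximum by $o(n)$. Let
\[
p_n=\frac1n\E\log\int\exp\Big(\sum_{j,i}\phi_j(g_{ji}\cdot u)\Big)du,
\]
with $du$ the uniform probability on the unit sphere. For a distribution function $\zeta$ on $[0,1]$, let $\cV_\phi(\zeta)$ be $\Phi(0,0)$ with $\gamma=\zeta$ and $c=0$. For $\eta\ge0$ put
\[
\cV=\sum_j\rho_j\cV_{\phi_j},\qquad D_\zeta(t)=\int_t^1\zeta,\qquad
S_\eta(\zeta)=\frac12\int_0^1\Big(\frac1{\eta+D_\zeta(t)}-\frac1{\eta+1-t}\Big)dt .
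\]
Note that $S_\eta\uparrow S_0$ as $\eta\downarrow0$. We shall prove
\begin{equation}\label{two}
\liminf_np_n\ge\inf_{\zeta'}[\cV(\zeta')+S_0(\zeta')],\qquad
\limsup_np_n\le\cV(\zeta)+S_0(\zeta),
\end{equation}
the second for every step function $\zeta$ equal to $1$ near $t=1$.

These bounds imply the Proposition. Replace $\phi_j$ by $\beta\phi_j$. The sum of the $\phi_j(g_{ji}\cdot u)$ has a Lipschitz constant of mean $O(n)$. Integrating over a cap of radius $1/\beta$ shows that $p_n/\beta$ is within $O(\beta^{-1}\log\beta)$ of the normalized expected maximum. Also $\cV_{\beta\phi}(\zeta)/\beta$ equals $\Phi^\phi(0,0)$ with $\gamma=\beta\zeta$ and $c=0$. Given a trial function $D$, take $\zeta=\gamma/\beta$ on $[0,1-c/\beta)$ and $\zeta=1$ afterwards. As $\beta\to\infty$, Laplace's method gives $\cV_{\beta\phi}(\zeta)/\beta\to\Phi^\phi_D(0,0)$, and $S_0(\zeta)/\beta\to\frac12\int dt/D$. This is the upper bound. Conversely, given any $\zeta$ and $c>0$, put $D=c+\beta D_\zeta$. Then
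\[
\frac{\cV_{\beta\phi}(\zeta)}\beta\ge\Phi_D^\phi(0,0)-Cc,\qquad
\frac{S_0(\zeta)}\beta\ge\frac{S_{c/\beta}(\zeta)}\beta=\frac12\int_0^1\frac{dt}D-\frac{\log(1+\beta/c)}{2\beta},
\]
where $C$ depends only on $\phi$, by (\ref{control}). Approximate $\zeta$ by step functions, then let $\beta\to\infty$ and $c\to0$. This is the lower bound.

We need the following known facts. Write $\avg\cdot$ for the average over independent samples $u^1,u^2,\ldots$ from a random measure, and $R_{ll'}=u^l\cdot u^{l'}$. An array satisfies the Ghirlanda--Guerra (GG) identities if, for each $r$ and given its first $r\times r$ block, the law of $R_{1,r+1}$ is $r^{-1}[{\rm Law}(R_{12})+\sum_{l=2}^r\delta_{R_{1l}}]$.

\begin{itemize}
\item[(F1)] Suppose the overlap arrays of a sequence of random measures on unit spheres converge in law to an array satisfying GG. Then the limiting $R_{12}$ is nonnegative. If $\zeta$ is its distribution function, the $g_i$ are finitely many new independent standard Gaussian vectors and the $\psi_i$ are bounded and Lipschitz, then
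\[
\E\log\Big\langle\exp\sum_i\psi_i(g_i\cdot u)\Big\rangle\to\sum_i\cV_{\psi_i}(\zeta).
\]
This follows from ultrametricity; see \cite[Ch.~2]{pbook} and \cite[Secs.~2--3]{oai}.
\item[(F2)] Suppose two bounded, jointly exchangeable, positive semidefinite arrays $R,T$ with constant diagonals satisfy GG as an array of pairs. Then $R_{12}$ and $T_{12}$ are nondecreasing functions of one random variable \cite{psync}, \cite[Thm.~5.3]{mourrat}.
\item[(F3)] Let $(v_\tau)$ be a Ruelle cascade with parameters $0=\zeta_0<\zeta_1<\dots<\zeta_k<1$. Let $X_k(\tau)$ be a function of independent marks on the path from the root to the leaf $\tau$, identically distributed at each depth. Suppose the recursion $X_{l-1}=\zeta_l^{-1}\log\E_le^{\zeta_lX_l}$ is finite, where $\E_l$ integrates the mark at depth $l$. Given the root mark, $\log\sum_\tau v_\tau e^{X_k(\tau)}$ has mean $X_0$ and variance bounded in terms of the $\zeta_l$. The depth $T$ of the last common ancestor of two leaves sampled from the tilted weights has averaged law $\mathbb P(T\ge l)=1-\zeta_l$. See \cite[Ch.~2]{pbook} and \cite[Sec.~2]{oai}.
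\end{itemize}

Fact (F1) extends to locally Lipschitz $\psi_i$ with $-C(1+x^2)\le\psi_i\le C(1+|x|)$. Indeed, truncating the $\psi_i$ changes the Gibbs average by a quantity that is small in $L^1$. Its logarithm is bounded in $L^2$, by Jensen's inequality. Both estimates are uniform in the random measure, so the truncation error of the expected logarithm is uniformly small. For $\chi_\eta(x)=-x^2/(2\eta)+\frac12\log(1+1/\eta)$, the solution of (\ref{pde}) is $-x^2/[2(\eta+D_\zeta(t))]$ plus a function of $t$. This gives
\begin{equation}\label{quad}
\cV_{\chi_\eta}(\zeta)=-S_\eta(\zeta),\qquad \E e^{\chi_\eta(G)}=1 .
\end{equation}

All log-partition functions below have variance $O(n)$, locally uniformly in their parameters. For the Gaussian fields this follows from the Gaussian Poincar\'e inequality, and for the cascade from (F3). For the patterns it follows from the Poisson Poincar\'e inequality, since one new pattern changes the logarithm by a variable bounded in $L^2$. We put $s_n=n^{3/8}$.

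\medskip\noindent\emph{Lower bound in (\ref{two}).}
Let $Z_{d,n}$ be the partition function in dimension $d$, with Poisson numbers of patterns of means $n\rho_j$, and with the extra energy $s_n\sum_{p\ge1}2^{-p}x_pW_p(u)$. Here $x_p\in[1,2]$, and the $W_p$ are independent Gaussian fields with covariance $(u\cdot u')^p$. Put $a_n=\E\log Z_{n,n}$, so that $a_n/n=p_n+o(1)$ uniformly in $x$. Let $\avg\cdot$ refer to $Z_{n+1,n}$. Since $s_{n+1}^2-s_n^2\to0$,
\begin{equation}\label{addp}
a_{n+1}-\E\log Z_{n+1,n}=\E\log\Big\langle\exp\sum_j\sum_{i\le N_j}\phi_j(g'_{ji}\cdot u)\Big\rangle+o(1),
\end{equation}
where the $g'_{ji}$ are new patterns and $N_j$ is Poisson with mean $\rho_j$.

Let $e$ be an independent uniform unit vector of $\R^{n+1}$, and put $X=\sqrt n\,e\cdot u$. Under $du$, $X$ is asymptotically standard Gaussian. Each level set of $X$ is a copy of the sphere of $\R^n$, with overlaps $R$ changed into $(1-X^2/n)R+X^2/n$. Let $Z(X)$ be its partition function. All pattern covariances change by at most $2X^2/n$, and there are $O(n)$ patterns on average. The covariance of the extra energy changes by $O(s_n^2X^2/n)$. So Gaussian interpolation gives $|\E\log Z(X)-a_n|\le CX^2$ for each value of $X$.

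Now $Z_{n+1,n}\langle e^{\chi_\eta(X)}\rangle$ is the average of $e^{\chi_\eta(X)}Z(X)$ over $X$. Apply Jensen's inequality to the law of $X$ tilted by $e^{\chi_\eta}$. Its normalization tends to $1$ and its second moment to $\eta/(1+\eta)$. We get
\begin{equation}\label{addd}
\E\log Z_{n+1,n}-a_n\ge-\E\log\langle e^{\chi_\eta(X)}\rangle-C\eta-o(1).
\end{equation}

By Jensen's inequality, (\ref{addp}) and (\ref{addd}) bound $a_{n+1}-a_n$ from below uniformly in $x$. Since $n^{1/4}\ll s_n\ll n^{1/2}$, the errors in the GG identities for $\avg\cdot$ tend to zero on average over independent uniform $x_p$. As in \cite[Thm.~3.2 and Lemma~3.3]{pbook}, we can therefore choose a subsequence and values $x=x(n)$ with two properties. First, $a_{n+1}-a_n\le\liminf p_n+o(1)$. Second, the overlaps converge to a GG array, with some distribution function $\zeta'$. We have $\sqrt n\,e=g\sqrt n/|g|$ with $g$ standard Gaussian and $\sqrt n/|g|\to1$. So (F1) and its extension apply to $X$ as well. Adding (\ref{addp}) and (\ref{addd}) and using (\ref{quad}),
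\[
\liminf p_n\ge\cV(\zeta')+S_\eta(\zeta')-C\eta .
\]
Letting $\eta\downarrow0$ proves the lower bound.

\medskip\noindent\emph{Upper bound in (\ref{two}).}
Let $\zeta$ have atoms $0\le q_0<\dots<q_k<1$, and value $\zeta_l$ on $[q_{l-1},q_l)$. Put $\zeta_0=0$ and $\zeta_{k+1}=1$. Let $q(\cdot)$ be its quantile function, and set
\[
D_l=D_\zeta(q_l),\qquad \pi_l=\int_{\zeta_l}^1q(s)\,ds=1-\zeta_lq_l-D_l .
\]
Take the cascade of (F3) and attach an independent standard Gaussian vector to each vertex. Let $Y_l(\tau)$ be the one at the ancestor of $\tau$ of depth $l$. With reference measure $v_\tau\,du$, consider the energy
\[
\sum_j\sum_{i\le M_j(t)}\phi_j(g_{ji}\cdot u)+\sum_{l=0}^k\Big(\sqrt{nh_l}\,Y_l(\tau)\cdot u-\frac{nh_l}2\Big)+s_n\sum_{p\ge1}2^{-p}x_pW_p(u,\tau).
\]
Here $t\in[0,1]$, $M_j(t)$ is Poisson with mean $tn\rho_j$, $h_l\ge0$ and $x_p\in[0,2]$. The $W_p$ are independent Gaussian fields whose covariances run through all nonconstant monomials in $R$ and $(1+T)/(1+k)$. Each is a sum of independent fields attached to the ancestors of $\tau$, so (F3) applies. Let $F_n(t,h,x)$ be the expected log-partition function divided by $n$. The last term of the energy changes it by $O(s_n^2/n)=o(1)$.

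We first show that, uniformly in $h$ and $x$,
\begin{equation}\label{init}
F_n(0,h,x)\le S_0(\zeta)-\frac12\sum_lh_l\pi_l+o(1)\Big(1+\sum_lh_l\Big).
\end{equation}
The average of $e^{a\cdot u}$ over a sphere increases with the radius. Compare it with the average over a centered Gaussian vector of covariance $(nb)^{-1}I$, restricted to $1\le|u|^2\le1+1/n$. This gives, for all $a\in\R^n$ and $b>0$,
\[
\frac1n\log\int e^{a\cdot u}du\le\frac{|a|^2}{2n^2b}+\frac{b-1-\log b}2+o(1)(1+b).
\]
Put $b_l=1/D_0+\sum_{j\le l}\zeta_jh_j$ and $c_l=1/\zeta_l-1/\zeta_{l+1}>0$, and take $b=b_k$. The recursion of (F3) consists of Gaussian integrals. Up to the error term, it yields
\[
2F_n(0,h,x)\le b_k-1+h_0D_0+\frac{\log D_0}{\zeta_1}+\sum_{l=1}^kc_l\log b_l-\sum_{l=0}^kh_l .
\]
Insert $\log b_l\le b_lD_l-1-\log D_l$, which makes the right side affine in $h$. Summation by parts gives, for $1\le j\le k$,
\[
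1+\sum_{l\ge j}c_lD_l=q_j+\frac{D_j}{\zeta_j}=q_{j-1}+\frac{D_{j-1}}{\zeta_j}.
\]
Hence the coefficient of each $h_j$ is $-\pi_j$. The constant term is
\[
\frac{q_0}{D_0}+\frac{\log D_0}{\zeta_1}-\sum_{l=1}^kc_l\log D_l=2S_0(\zeta).
\]
This proves (\ref{init}).

Fix $\delta>0$ and maximize over $(t,h,x)$ the function
\[
\Xi_n=F_n(t,h,x)+\frac12\sum_lh_l\pi_l-t\,(\cV(\zeta)+\delta)-\frac{4s_n^2}n\sum_p2^{-p}(x_p-1)^2 .
\]
The derivative $\partial_tF_n=\sum_j\rho_j\E\log\langle e^{\phi_j(g\cdot u)}\rangle$ is bounded. Inequality (\ref{init}) also holds for the atoms $(1+q_l)/2$, for which every $\pi_l$ is strictly larger. So for large $n$ the maximum is attained, with $h$ in a bounded set independent of $n$. Gaussian integration by parts gives $0\le n\,\partial_{x_p}F_n\le4^{1-p}s_n^2$. Hence $1\le x_p\le5/4$ at the maximizer.

The GG identities hold asymptotically at this point. Let $\varphi(y)$ be the random log-partition function with $x_p$ replaced by $x_p+y$. It is convex, and maximality gives
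\[
\E\varphi(y)-\E\varphi(0)-y\,\E\varphi'(0)\le2s_n^2y^2\qquad(|y|\le1/2).
\]
Thus $\E\varphi''(0)\le4s_n^2$. Convexity and the variance bound give $\E|\varphi'(0)-\E\varphi'(0)|\le C(s_n^2y+\sqrt n/y)$ for $0<y\le1/2$. Taking $y=n^{-1/8}$, the two bounds yield
\[
\E\avg{|W_p-\E\avg{W_p}|}=O(n^{1/4})=o(s_n).
\]
Gaussian integration by parts turns this into the GG identity for the $p$-th monomial. So every subsequential limit of the array $(R,T)$ satisfies GG.

Suppose that the maximizer has $t>0$ along a subsequence, and pass to such a limit. Let $\zeta'$ and $q'$ be the distribution function and the quantile function of $R_{12}$. Maximality in $t$ and (F1) give $\cV(\zeta')\ge\cV(\zeta)+\delta$. On the other hand $\partial_{h_l}F_n=-\frac12\E\langle R_{12}1_{\{T_{12}\ge l\}}\rangle$, and $h_l$ can always be increased. By (F2) and (F3),
\[
\int_s^1q'\ge\int_s^1q\qquad\text{for }s=\zeta_0,\dots,\zeta_{k+1}.
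\]
The left side is concave in $s$ and the right side is affine between these points, so the inequality holds for all $s$. Since $D_\zeta(t)=1-t-\sup_s\int_s^1(q-t)$, it follows that $D_{\zeta'}\le D_\zeta$. Approximating $\zeta'$ from below by step functions and using (\ref{deriv}), we get $\cV(\zeta')\le\cV(\zeta)$. This is a contradiction.

For large $n$ the maximizer therefore has $t=0$, and (\ref{init}) gives $\max\Xi_n\le S_0(\zeta)+o(1)$. Evaluating $\Xi_n$ at $t=1$, $h=0$, $x_p=1$, we obtain $p_n\le\cV(\zeta)+S_0(\zeta)+\delta+o(1)$. This proves (\ref{two}) and the Proposition. \qed

\end{document}
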